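# CHOOSING LEAST-DISTANCES LINES TRUTHFULLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ equally weighted towns reports its location. A straight line is then chosen, possibly at random and without payments, in such a way that no town can reduce its expected distance from the line by a false report. We ask how closely such a rule can approximate the least sum of distances. For $n\ge 3$ towns in the plane, under any norm, the best factor is exactly $n/2$, and no deterministic rule guarantees a finite factor. For $n\ge4$ towns in three-dimensional space the answer depends on the metric. In the rectilinear case the best factor lies between $2n/3$ and $n$. In the Euclidean case even a randomized rule cannot guarantee a finite factor.

## 1. Introduction

A *1-line median* of $n$ weighted points is a line minimizing the weighted sum of their distances from it. Megiddo and Tamir [9] gave algorithms for finding one in the Euclidean and rectilinear planes, and interpreted it as a railroad serving $n$ towns. Our question is what can be achieved when the planner has to *ask* the towns where they wish to be served.

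The 1-line median rewards false answers. For towns of equal weight at $(-1,0)$, $(1,0)$ and $(0,1)$, the Euclidean median is the horizontal axis. If the third town reports $(2,3)$ instead, the median passes through its true location.

We state the problem for $k$-flats (affine subspaces of dimension $k$) in $\mathbb R^m$, where $1\le k\le m-1$ and the distance $d$ is induced by a norm. The number $n$ and the positive weights $w_1,\dots,w_n$ are fixed and publicly known. Put $W=\sum w_i$ and $w=\min w_i$. A *profile* is a list $P=(p_1,\dots,p_n)$ of points, not necessarily distinct. A *rule* assigns to each profile a probability distribution on the $k$-flats. Let $C_P(x)$ be the expected distance from $x$ to the flat chosen for $P$, and call $c_i(P)=C_P(p_i)$ the *cost* of town $i$. The rule is *truthful* (or strategyproof) if

$$C_P(p_i)\le C_{P'}(p_i)$$

whenever $P'$ differs from $P$ only in its $i$th point. Its *ratio* is the least $\rho$ such that

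$$\sum_i w_ic_i(P)\le \rho\,\min_A\sum_i w_i\,d(p_i,A)\qquad\text{for every }P,$$

where $A$ ranges over the $k$-flats. The ratio is infinite if there is no such $\rho$. This way of evaluating truthful rules is due to Procaccia and Tennenholtz [11].

In two neighboring problems truthfulness costs little. In the Weber problem, where a single point is located, choosing $p_i$ with probability $w_i/W$ is truthful and has ratio at most 2, by the triangle inequality. In linear regression with publicly known abscissas, the least absolute deviations line is itself truthful when ties are suitably broken [2].

The 1-line median behaves differently. We prove the following.

* For lines in any normed plane and $n\ge3$, the best ratio of a truthful rule is exactly $W/(2w)$, and every deterministic truthful rule has infinite ratio. The same holds for hyperplanes in $\mathbb R^m$ when $n\ge m+1$.
* For lines in Euclidean $\mathbb R^3$ and $n\ge4$, every truthful rule has infinite ratio. The same holds under any strictly convex norm when $k\le m-2$ and $n\ge k+3$.
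* For lines in rectilinear $\mathbb R^3$ there is a truthful rule of ratio at most $W/w$. With $n\ge4$ equal weights, no truthful rule has ratio below $2n/3$.

All the lower bounds follow from one necessary condition. It assumes no continuity, anonymity or invariance of the rule.

## 2. A necessary condition

Throughout this section we fix a truthful rule of finite ratio $\rho$, with $n\ge3$. We show that on certain long, thin profiles, whose cross-section we may prescribe, the function $C_P$ is almost constant on the convex hull of the towns.

The function $C_P$ is finite, convex and 1-Lipschitz. Every line $\ell$ lies in a $k$-flat, so

$$c_i(P)\le \frac{\rho W}{w}\,\max_j d(p_j,\ell)\qquad\text{for all } i. \tag{1}$$

To *push* town $i$ from a point $q$ by a factor $T\ge1$ is to replace $p_i$ by $q+T(p_i-q)$. If $P'$ is the resulting profile, then truthfulness and convexity give

$$c_i(P)\le C_{P'}(p_i)\le \frac1T\,c_i(P')+\Big(1-\frac1T\Big)C_{P'}(q). \tag{2}$$

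Our first lemma transfers the cost of any town to town $n$, while moving town $n$ far away.

**LEMMA 1.** *Let $i<n$, $p_i\ne p_n$ and $\delta>0$. For $\alpha,\beta\ge0$ let $P(\alpha,\beta)$ be obtained from $P$ by replacing $p_i$ and $p_n$ with*

$$p_i+\alpha(p_i-p_n)\qquad\text{and}\qquad p_n+\beta(p_n-p_i).$$

*There are $\alpha,\beta\ge0$ such that $1+\alpha\le\delta\beta$ and*

$$c_n(P(\alpha,\beta))\ge\max\{c_i(P),c_n(P)\}-\delta .$$

*Proof.* Put $T=1+1/\delta$ and $\gamma=\delta/(4T)$. Call $1+\alpha+\beta$ the *length* of $P(\alpha,\beta)$. Pushing either of the two towns from the other gives another profile of this form, and multiplies the length by the factor of the push.

For $r=0,1,\dots$ let $b_r$ be the supremum of $\max\{c_i,c_n\}$ over the profiles of length at most $(2T)^r$. The two towns stay on a fixed line and the others do not move. By (1), the nondecreasing sequence $b_r$ is therefore bounded. Choose $r$ with $b_{r+1}\le b_r+\gamma$, and write $b=b_{r+1}$.

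Take a profile of length at most $(2T)^r$ in which one of the two towns has cost at least $b-2\gamma$. Push that town from the other by the factor 2. By (2), the average of their new costs is at least $b-2\gamma$. Neither cost exceeds $b$, so both are at least $b-4\gamma$.

Now push town $n$ from town $i$ by the factor $T$, and let $P(\alpha,\beta)$ be the result. Its length is at most $(2T)^{r+1}$, so the cost of town $i$ is still at most $b$. By (2),

$$b-4\gamma\le \frac1T\,c_n(P(\alpha,\beta))+\Big(1-\frac1T\Big)b .$$

Hence $c_n(P(\alpha,\beta))\ge b-\delta\ge b_0-\delta$. The last push also ensures $1+\alpha+\beta\ge T(1+\alpha)$, that is, $1+\alpha\le\delta\beta$. ∎

Let $h$ be a linear functional, let $e$ be a vector with $h(e)=1$, and let $y_1,\dots,y_{n-1}$ be any points with $h(y_j)=0$. They determine the half-cylinder

$$Z=\operatorname{conv}\{y_1,\dots,y_{n-1}\}+\{\tau e:\tau\ge0\}.$$

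A flat $A$ is *parallel to $e$* if $A+e=A$.

**LEMMA 2.** *There are a number $c$ and a sequence of profiles $P^\nu$ such that*

(i) *$C_{P^\nu}(x)\to c$ for every $x\in Z$;*

(ii) *$Wc\le\rho\sum_{j<n}w_j\,d(y_j,A)$ for every $k$-flat $A$ parallel to $e$.*

*Proof.* Put $R=1+\max\|y_j\|$. Fix an integer $\nu\ge4R$ and let $\delta=\nu^{-2}$. For a profile $P$ write

$$t=h(p_n),\qquad a_j=-h(p_j)\quad(j<n),\qquad M(P)=\max_{1\le j\le n} c_j(P).$$

Call $P$ *admissible* if $t\ge1/\delta$ and $0\le a_j\le\delta t$ for all $j<n$. In that case the segment from $p_j$ to $p_n$ meets the hyperplane $h=0$ at

$$s_j=\frac{tp_j+a_jp_n}{t+a_j}.$$

Put $u=p_n/t$. The *error* of $P$ is the largest of the numbers $\|s_j-y_j\|$ and $\|u-e\|$.

We need two facts about an admissible profile of error at most 1. Note that $\|s_j\|\le R$ in such a profile.

First, $p_j-p_n=(1+a_j/t)(s_j-p_n)$. Thus every flat $A$ through $p_n$ satisfies

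$$d(p_j,A)\le(1+\delta)\,d(s_j,A). \tag{3}$$

In particular, all towns lie within $4R$ of the line through $p_n$ and any one $s_i$. By (1), $M(P)\le B$, where $B=4R\rho W/w$.

Second, *pushing town $n$ from a point in the convex hull of the other towns preserves admissibility and increases the error by at most $2R\delta$.* Indeed, by the formula for $p_j-p_n$, such a push is also a push from some $s\in\operatorname{conv}\{s_j\}$ by some factor $T\ge1$. It replaces $t$ by $Tt$, and the new values of $s_j$ and $u$ are

$$s_j+\frac{(T-1)a_j}{Tt+a_j}(s_j-s)\qquad\text{and}\qquad u-\frac{T-1}{Tt}\,s .$$

The changes have norm at most $2R\delta$ and $R\delta$, whatever the value of $T$.

We now define a *round*, which transforms an admissible profile $P$ in two steps.

In the first step, choose $i<n$ with $\max\{c_i(P),c_n(P)\}=M(P)$ and apply Lemma 1. This gives a profile $P'$ with $c_n(P')\ge M(P)-\delta$. Geometrically, $P'$ arises by pushing town $n$ from $p_i$ and then sliding town $i$ outward along their common line. The slide changes neither $u$ nor any $s_j$. The profile $P'$ is admissible because

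$$a_i'=a_i+\alpha(t+a_i)\le(1+\alpha)(t+a_i)\le\delta\beta(t+a_i)\le\delta t'.$$

In the second step, push town $n$ by the factor $n$ from the (unweighted) centroid of the other towns, obtaining $P''$. The point which town $n$ has just left is the centroid $g$ of $P''$. Truthfulness therefore gives

$$C_{P''}(g)\ge c_n(P')\ge M(P)-\delta. \tag{4}$$

Start with $(y_1,\dots,y_{n-1},e/\delta)$, whose error is zero, and perform $\nu$ rounds. The error never exceeds $4R\delta\nu=4R/\nu\le1$, so $M$ remains in $[0,B]$. Consequently some round satisfies $M(P'')-M(P)\le B/\nu$. Let $P^\nu=(p_1,\dots,p_n)$ be the profile at the end of that round, and put $M_\nu=M(P^\nu)$ and $\varepsilon_\nu=B/\nu+\nu^{-2}$. By (4), its centroid satisfies $C_{P^\nu}(g)\ge M_\nu-\varepsilon_\nu$.

If $x=\sum\theta_jp_j$ is a convex combination, then so is

$$g=\frac1n\,x+\sum_j\frac{1-\theta_j}{n}\,p_j .$$

Hence $C_{P^\nu}(g)\le \frac1nC_{P^\nu}(x)+\frac{n-1}{n}M_\nu$. It follows that

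$$M_\nu-n\varepsilon_\nu\le C_{P^\nu}(x)\le M_\nu\qquad\text{for all }x\in\operatorname{conv}P^\nu. \tag{5}$$

Let $\nu\to\infty$ along a subsequence on which $M_\nu$ converges, and call the limit $c$. Then $s_j\to y_j$, $u\to e$ and $t\to\infty$. A point $\sum_{j<n}\theta_jy_j+\tau e$ of $Z$ is the limit of the points

$$\Big(1-\frac\tau t\Big)\sum_{j<n}\theta_js_j+\frac\tau t\,p_n ,$$

which belong to $\operatorname{conv}P^\nu$ once $t\ge\tau$. Since the functions $C_{P^\nu}$ are 1-Lipschitz, (5) implies (i).

For (ii), write $A=a+U_0+\mathbb Re$, where $h(a)=0$ and $U_0$ is a $(k-1)$-dimensional subspace on which $h$ vanishes. The $k$-flats $A_\nu=a+U_0+\mathbb R(u-a/t)$ contain $p_n$ and converge to $A$. By (3),

$$\sum_jw_jc_j(P^\nu)\le\rho\,(1+\nu^{-2})\sum_{j<n}w_j\,d(s_j,A_\nu).$$

By (5) the left side tends to $Wc$, and (ii) follows. ∎

An average of convex functions can be constant only if almost all of them are affine. The next lemma applies this observation in the limit.

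**LEMMA 3.** *With $c$ as in Lemma 2, there is a probability distribution $\mu$ on the $k$-flats such that $\mathbb E_\mu\, d(x,A)\le c$ for all $x\in Z$, and $d(\cdot,A)$ is affine on $Z$ for every $A$ in the support of $\mu$.*

*Proof.* Let $\mu_\nu$ be the distribution which the rule assigns to $P^\nu$. The $k$-flats within a given distance of $y_1$ form a compact set, and the numbers $C_{P^\nu}(y_1)$ are bounded. By Markov's inequality the sequence $\mu_\nu$ is tight, so a subsequence converges weakly to a probability distribution $\mu$. Along it, $\mathbb E_\mu F\le\liminf\mathbb E_{\mu_\nu}F$ for every nonnegative continuous function $F$. Taking $F(A)=d(x,A)$ proves the first assertion.

For $x,x'\in Z$ take

$$F(A)=\tfrac12d(x,A)+\tfrac12d(x',A)-d\big(\tfrac12(x+x'),A\big).$$

This function is continuous and nonnegative, and $\mathbb E_{\mu_\nu}F\to0$ by Lemma 2(i). It therefore vanishes on the support of $\mu$. Since $x$ and $x'$ are arbitrary, the second assertion follows. ∎

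## 3. The planar problem

Lines in the plane are no easier to treat than hyperplanes in $\mathbb R^m$, so we describe the rule for hyperplanes. The norm is arbitrary.

For a linear functional $f$, let $\operatorname{range}_P f=\max_jf(p_j)-\min_jf(p_j)$. If $f$ has dual norm 1, then the distance from $x$ to the hyperplane $f=b$ is $|f(x)-b|$. The *width* $\omega(P)$ is the minimum of $\operatorname{range}_Pf$ over these functionals. The *strip rule* takes a minimizing $f$ and selects each of the hyperplanes

$$f=\min_jf(p_j),\qquad f=\max_jf(p_j)$$

with probability $\frac12$. In the plane, it finds a narrowest strip containing the towns and tosses a coin to choose one of its sides. In the Euclidean plane this takes $O(n\log n)$ time [5]. The rule adapts the Equal Cost mechanism of Fotakis and Tzamos [4].

Under truthful reports every town has cost $\omega(P)/2$. Suppose that town $i$ lies, and that the rule then uses the hyperplanes $f=b_1$ and $f=b_2$. The values of $f$ at the other towns lie between $b_1$ and $b_2$. Hence, for the true profile $P$,

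$$\omega(P)\le\operatorname{range}_Pf\le|f(p_i)-b_1|+|f(p_i)-b_2|. \tag{6}$$

The right side is twice the new expected distance of town $i$, so the rule is truthful.

For any hyperplane $f=b$, the distances of the two towns at which $f$ is largest and smallest add up to at least $\omega(P)$. The optimum is thus at least $w\,\omega(P)$, and the ratio of the strip rule is at most $W/(2w)$.

The strip rule ignores the weights, and a single outlying town raises the cost of all the others. Nevertheless, no truthful rule has a smaller ratio. We prove the lower bound for all $k$, using the following lemma of Krein, Krasnosel'skii and Milman [7, Chap. IV, Lemma 2.3]: *if $U'$ and $V$ are finite-dimensional subspaces of a normed space and $\dim V>\dim U'$, then some nonzero $v\in V$ satisfies $d(v,U')=\|v\|$.* For hyperplanes we need only the elementary case $V=\mathbb R^m$.

**THEOREM 1.** *Let $1\le k\le m-1$, and let the norm be arbitrary.*

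(a) *If $n\ge k+2$, then every truthful rule has ratio at least $W/(2w)$. For $k=m-1$ the strip rule attains this bound.*

(b) *If $n\ge m+1$, then every deterministic truthful rule has infinite ratio.*

*Proof.* (a) Consider a truthful rule of finite ratio $\rho$, and number the towns so that $w_1=w$. Choose a $k$-dimensional subspace $U$, a nonzero $e\in U$, and a point $y_1$ with $d(y_1,U)=1$. Choose $h$ with $h(e)=1$ and $h(y_1)=0$. Put $V=U+\mathbb Ry_1$ and $U_0=U\cap\ker h$.

Fix $0<r<\frac12$. Every $v\in V$ with $\|v\|\le r$ has the form $\sigma y_1+z+\sigma'e$ with $z\in U_0$. Here $|\sigma|=d(v,U)\le r$, and $z$ and $\sigma'$ are bounded. Since $\dim U_0=k-1$ and $n-2\ge k$, we can choose $y_2,\dots,y_{n-1}\in U_0$ whose convex hull contains all the points $z/(\frac12-\sigma)$. Put $o=\frac12y_1+\tau e$, with $\tau$ larger than every $|\sigma'|$. Then

$$o+v=(\tfrac12+\sigma)y_1+(\tfrac12-\sigma)\frac{z}{\frac12-\sigma}+(\tau+\sigma')e\in Z$$

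for all these $v$.

Take $c$ and $\mu$ from Lemmas 2 and 3. Let $A=a+U'$ be in the support of $\mu$, and choose $v\in V$ with $\|v\|=d(v,U')=r$. Since $d(\cdot,A)$ is affine on $Z$,

$$2d(o,A)=d(o+v,A)+d(o-v,A)\ge d(2v,U')=2r.$$

Hence $c\ge\mathbb E_\mu\, d(o,A)\ge r$. On the other hand, Lemma 2(ii), applied to the flat $U$, gives $Wc\le\rho w$. Letting $r\to\frac12$ proves the bound.

(b) Suppose the ratio is finite. Since $n-1\ge m$, we can choose the $y_j$ so that $Z$ has nonempty interior. The flats chosen for the profiles $P^\nu$ stay within a bounded distance of $y_1$, so a subsequence converges to a $k$-flat $A$. By Lemma 2(i), $d(\cdot,A)$ is constant on $Z$. But some interior point of $Z$ lies outside $A$, and moving it toward a nearest point of $A$ reduces its distance. ∎

Least squares is computationally easier than least distances, but here it fares worse. Suppose that each of $n\ge3$ towns minimizes its expected *squared* distance from a line in the Euclidean plane, and that the ratio is defined with squared distances too. Then every truthful rule has infinite ratio.

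To see this, suppose the ratio is finite. The function $C_P$ remains finite and convex, (2) is unchanged, and (1) holds with squared distances. Thus Lemma 1 and the derivation of (5) remain valid, with $B=16R^2\rho W/w$. Take $y_1\ne y_2$. Every point of $Z$ is a limit of points of the sets $\operatorname{conv}P^\nu$, so these sets eventually contain a fixed disc, say of radius $r$. The mean of the squared distance from any line over the boundary of the disc exceeds its value at the center by exactly $r^2/2$. The same is then true of $C_{P^\nu}$, contradicting (5).

## 4. The Euclidean problem in space

The strip rule works because the distance from a hyperplane is affine on each side of it. The Euclidean distance from a line in space is affine on no open set, and by Lemma 3 this excludes every truthful rule of finite ratio.

Recall that a norm is *strictly convex* if $\|z+z'\|<\|z\|+\|z'\|$ for all linearly independent $z,z'$. The $l_p$-norms with $1<p<\infty$ are examples.

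**THEOREM 2.** *Let the norm be strictly convex, $1\le k\le m-2$ and $n\ge k+3$. Then every truthful rule has infinite ratio.*

*Proof.* Suppose the ratio is finite. Since $n-1\ge k+2$ and $m-1\ge k+1$, we can choose the $y_j$ so that $\dim Z\ge k+2$. By Lemma 3 there is a $k$-flat $A=a+U$ whose distance function is affine on $Z$.

The image of $Z-a$ in $\mathbb R^m/U$ has dimension at least 2. Hence there are $x,x'\in Z$ such that $x-a$ and $x'-a$ are linearly independent modulo $U$. Let $q,q'$ be their nearest points in $A$. Then $x-q$ and $x'-q'$ are linearly independent, so

$$d\big(\tfrac12(x+x'),A\big)\le\tfrac12\|(x-q)+(x'-q')\|<\tfrac12d(x,A)+\tfrac12d(x',A).$$

This is a contradiction. ∎

For the Euclidean norm the condition on $n$ is sharp. Let $n=k+2$. If the reported points lie in a $k$-flat, choose such a flat. Otherwise, apply the strip rule within their $(k+1)$-dimensional affine hull.

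If the true profile $P$ lies in a $k$-flat, all costs are zero and there is nothing to prove. Otherwise every town has cost $\omega(P)/2$, where the width is measured within the affine hull of $P$. For any $k$-flat $A$, a dimension count gives a unit vector $v$ parallel to this hull and orthogonal to $A$. The functional $f(x)=\langle v,x\rangle$ has a constant value $b$ on $A$, and

$$d(x,A)\ge|f(x)-b|,\qquad \operatorname{range}_Pf\ge\omega(P).$$

As before, the optimum is at least $w\,\omega(P)$. A false report produces two parallel flats, possibly equal, whose convex hull contains the other towns. With $f$ chosen for these flats, (6) proves truthfulness.

Together with Theorems 1 and 2, this settles the Euclidean problem for all $1\le k\le m-1$ and $n\ge k+2$. *The best ratio is $W/(2w)$ if $k=m-1$ or $n=k+2$, and is infinite otherwise.* For $n\le k+1$, some $k$-flat passes through all the towns.

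## 5. The rectilinear problem in space

We now locate a line in $\mathbb R^3$ under the $l_1$-norm. The distance from a line is then piecewise affine, so Lemma 3 leaves room for a truthful rule. We obtain one by replacing the strip with a prism whose cross-section is a parallelogram, and choosing between two opposite edges.

Call a pair of linear functionals a *frame* if, after a permutation of the coordinates, it has the form

$$f(x)=\pm x_1-\alpha x_3,\qquad g(x)=\pm x_2+\beta x_3,\qquad 0\le\alpha,\beta\le1,$$

where the two signs are independent. The frames form a compact set. Every line can be written as $L=\{f=\xi,\ g=\eta\}$ for some frame. To see this, permute the coordinates so that its direction is $(u_1,u_2,1)$ with $|u_1|,|u_2|\le1$. Then take $\alpha=|u_1|$ and $\beta=|u_2|$, and choose the signs so that $f$ and $g$ vanish on the direction.

For a point $x$, put $s=f(x)-\xi$ and $t=g(x)-\eta$. Then

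$$\max\{|s|,|t|,|s+t|\}\le d(x,L)\le|s|+|t|. \tag{7}$$

The first inequality holds because all coefficients of $f$, $g$ and $f+g$ lie in $[-1,1]$. The second holds because $L$ can be reached by changing $x_1$ by $|s|$ and $x_2$ by $|t|$.

The *prism rule* selects a frame minimizing $\operatorname{range}_Pf+\operatorname{range}_Pg$. Denote this minimum by $\Omega(P)$. Let $[f_0,f_1]$ and $[g_0,g_1]$ be the smallest intervals containing the values of $f$ and $g$ at the reported points. The rule chooses each of the lines

$$L_0=\{f=f_0,\ g=g_0\},\qquad L_1=\{f=f_1,\ g=g_1\}$$

with probability $\frac12$.

**THEOREM 3.** *For lines in rectilinear $\mathbb R^3$, the prism rule is truthful and has ratio at most $W/w$. If $n\ge4$ and the weights are equal, then every truthful rule has ratio at least $2n/3$.*

*Proof.* By the upper bound in (7), every town has cost at most $\Omega(P)/2$ under truthful reports.

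Suppose that town $i$ lies, and let $f,g,L_0,L_1$ now refer to the reported profile. Write $z^+=\max\{z,0\}$. The left side of (7) is at least $s^++t^+$, and also at least $(-s)^++(-t)^+$. Therefore

$$\begin{aligned}d(p_i,L_0)+d(p_i,L_1)\ \ge\ &\big[(f(p_i)-f_0)^++(f_1-f(p_i))^+\big]\\ &+\big[(g(p_i)-g_0)^++(g_1-g(p_i))^+\big].\end{aligned}$$

The first bracket is the length of the smallest interval containing $f_0$, $f_1$ and $f(p_i)$. It is thus at least $\operatorname{range}_Pf$, where $P$ is the true profile. Likewise the second is at least $\operatorname{range}_Pg$. The expected distance of town $i$ is at least $\Omega(P)/2$, and the rule is truthful.

Next, represent an optimal line by a frame $(f,g)$, and let $D$ be its weighted sum of distances. The lower bound in (7), applied to the two towns extreme for $f$, gives $\operatorname{range}_Pf\le D/w$. The same holds for $g$. Hence $\Omega(P)\le2D/w$, and the weighted sum of costs is at most $(W/w)D$.

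For the lower bound, consider a truthful rule of finite ratio $\rho$, with unit weights. Take $e=(1,1,1)$, $h(x)=\frac13(x_1+x_2+x_3)$,

$$y_1=\tfrac13(2,-1,-1),\qquad y_2=\tfrac13(-1,2,-1),\qquad y_3=\tfrac13(-1,-1,2),$$

and $y_j=0$ for $3<j<n$. For a line $A=a+\mathbb Re$ we have

$$d(x,A)=\max_i(x_i-a_i)-\min_i(x_i-a_i)=\tfrac12\sum_{i<j}\big|(x_i-x_j)-(a_i-a_j)\big|. \tag{8}$$

In particular, $y_1,y_2,y_3$ are at distance 1 from $\mathbb Re$. Lemma 2(ii) gives $nc\le3\rho$.

The set $Z$ contains $\tau e$ for every $\tau\ge0$, so the distribution of Lemma 3 satisfies $\mathbb E_\mu\, d(\tau e,A)\le c$. If $A$ is not parallel to $e$, then $d(\tau e,A)\to\infty$ as $\tau\to\infty$. By Fatou's lemma, $\mu$-almost every line is parallel to $e$.

For such a line in the support of $\mu$, the sum in (8) is affine on $Z$. Its terms are convex, so each of them is affine on $Z$. Since $x_i-x_j$ takes all values in $[-1,1]$ on $Z$, this forces $|a_i-a_j|\ge1$ for all $i\ne j$. Hence $d(0,A)=\max a_i-\min a_i\ge2$. It follows that $c\ge2$ and $\rho\ge2n/3$. ∎

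We do not know the exact constant in Theorem 3, nor whether a finite ratio is attainable for lines in rectilinear spaces of dimension four or more.

We end by comparing these results with earlier work, which follows two directions. The first is strategyproof regression, studied by Perote and Perote-Peña [10], Dekel, Fischer and Procaccia [2], and Chen, Podimata, Procaccia and Shah [1]; see [6] for recent bounds on squared error. In that model the independent variables are public and only the responses can be misreported. The sum of absolute deviations can then be minimized exactly, even with weights [1], [2]. Our lower bounds use the move which that model excludes, namely a false report far out along the line.

The second direction is the location of point facilities. For two facilities in a metric space, Lu, Sun, Wang and Zhu [8] proved a linear lower bound for deterministic rules, but obtained the ratio 4 by randomization. For three or more facilities on the real line, Fotakis and Tzamos showed that deterministic anonymous rules have unbounded ratio [3], whereas their randomized Equal Cost mechanism has ratio at most $n$ [4]. The idea of securing truthfulness by giving everyone the same expected cost, which underlies both of our rules, is theirs. They also observed in [4] that strictly convex costs cannot be equalized, and proved an impossibility result for an exponential cost function. What we add is a converse for lines and flats: by (5), *every* truthful rule of finite ratio must nearly equalize costs on some profiles of each prescribed cross-section. We know of no earlier bounds for the truthful location of a line when whole points are reported.

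## REFERENCES

[1] Y. CHEN, C. PODIMATA, A. D. PROCACCIA AND N. SHAH, *Strategyproof linear regression in high dimensions*, Proc. 19th ACM Conference on Economics and Computation, 2018; arXiv:1805.10693.

[2] O. DEKEL, F. FISCHER AND A. D. PROCACCIA, *Incentive compatible regression learning*, J. Comput. System Sci., 76 (2010), pp. 759–777.

[3] D. FOTAKIS AND C. TZAMOS, *On the power of deterministic mechanisms for facility location games*, ACM Trans. Econ. Comput., 2 (2014), article 15.

[4] D. FOTAKIS AND C. TZAMOS, *Strategyproof facility location for concave cost functions*, Algorithmica, 76 (2016), pp. 143–167; arXiv:1305.3333.

[5] M. E. HOULE AND G. T. TOUSSAINT, *Computing the width of a set*, IEEE Trans. Pattern Anal. Mach. Intell., 10 (1988), pp. 761–765.

[6] Y. HUANG, Y. PAN, M. MITZENMACHER, M. TAMBE AND Y. CHEN, *Tight efficiency guarantees for strategyproof linear regression*, arXiv:2609.33976, 2026.

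[7] T. KATO, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[8] P. LU, X. SUN, Y. WANG AND Z. A. ZHU, *Asymptotically optimal strategy-proof mechanisms for two-facility games*, Proc. 11th ACM Conference on Electronic Commerce, 2010, pp. 315–324.

[9] N. MEGIDDO AND A. TAMIR, *Finding least-distances lines*, SIAM J. Alg. Disc. Meth., 4 (1983), pp. 207–211.

[10] J. PEROTE AND J. PEROTE-PEÑA, *Strategy-proof estimators for simple regression*, Math. Social Sci., 47 (2004), pp. 153–176.

[11] A. D. PROCACCIA AND M. TENNENHOLTZ, *Approximate mechanism design without money*, ACM Trans. Econ. Comput., 1 (2013), article 18.
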